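\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fr}{\mathrm{F}}

\title{On the Limits of Tensor Relaxation for Quaternion\\ and Matrix Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

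\begin{document}
\maketitle

\begin{abstract}
He, Jiang, Wang and Zhu maximize a form of degree $d$ on the commutative quaternion sphere by relaxing it to a multilinear form, and they lose a factor of order $d^d/d!$ in rounding. We ask how much of this loss is unavoidable, and how the answer depends on commutativity. We measure it by the worst ratio of the relaxed optimum to the true optimum over super-symmetric coefficient tensors. For commutative quaternions this gap is $1$, by Banach's theorem. For Hamilton's quaternions we prove that it equals $\sqrt3$ when $d=2$, exceeds $1$ for every $d\ge2$, and is at least $2-o(1)$ as $d\to\infty$. It is nevertheless bounded by a (large) absolute constant. For $D\times D$ complex matrices with the operator norm, we construct instances with gap $e^{(e/2-o(1))D}$, and we prove an upper bound $e^{O(D)}$ for all degrees and dimensions. As a consequence, the best tensor-train approximation of rank $D$ to a complex symmetric tensor of any order has at most $e^{O(D)}$ times the norm of the best rank-one approximation, and exponential dependence on $D$ is necessary.
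\end{abstract}

\section{Introduction}

Quaternion models use one of two multiplications on $\R^4$. Hamilton's quaternions $\HH$ have a multiplicative modulus but do not commute. Segre's quaternions, which we denote by $\HH_c$, commute but have zero divisors. Moment relaxations \cite{LW} and tensor decompositions with a prescribed order of multiplication \cite{Miao} have recently been developed over $\HH$. This paper concerns the cost of noncommutativity for a third tool, the \emph{tensor relaxation} of a homogeneous polynomial.

Tensor relaxation underlies many approximation algorithms for real \cite{HLZ,So,HJLZ} and complex \cite{JLZ} polynomial optimization. He, Jiang, Wang and Zhu \cite{HJWZ} carried it over to $\HH_c$ as a first step towards quaternion polynomial optimization. For a form of odd degree $d$ in $n$ variables they obtain the ratio $d^{-d}d!\,(\gamma\ln n/n)^{(d-2)/2}$ on the sphere. For even $d$ they obtain a similar bound relative to the minimum value. The factor $d^{-d}d!$ comes from a polarization identity \cite[Lemma 5.1]{HJWZ}, whose proof needs commutativity.

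To see how far this step can be improved and extended, let $\cA$ be $\HH_c$, $\HH$, or the algebra $M_D$ of $D\times D$ complex matrices. On $M_D$, the modulus $|a|$ is the operator norm and $\re a$ is the real part of $D^{-1}\tr a$. Let $\bS^n=\{x\in\cA^n:\sum_i|x_i|^2=1\}$. A tensor $\cF\in\cA^{n^d}$ is \emph{super-symmetric} if permuting its indices does not change it. For such a tensor put
\[
F(x^1,\dots,x^d)=\sum_{i_1,\dots,i_d}\cF_{i_1\cdots i_d}\,x^1_{i_1}\cdots x^d_{i_d},\qquad H(x)=F(x,\dots,x),
\]
and consider
\[
(P)\quad\max_{x\in\bS^n}\ \re H(x),\qquad\qquad
(F)\quad\max_{x^1,\dots,x^d\in\bS^n}\ \re F(x^1,\dots,x^d).
\]
The \emph{relaxation gap} $\kappa_d(\cA)$ is the least $\kappa$ such that the optimal values satisfy $v^*(F)\le\kappa\,v^*(P)$ for all $n$ and all super-symmetric $\cF$. No rounding procedure, whatever its running time, can guarantee more than a fraction $1/\kappa_d(\cA)$ of the relaxed value.

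A classical theorem of Banach gives $\kappa_d(\HH_c)=1$ at once (Proposition \ref{prop:comm}). Obstructions therefore appear only without commutativity. There, expanding the matrix products entrywise and applying Banach's theorem to each term costs a factor $D^{d/2}$, with $D=2$ for $\HH$. This is again exponential in the degree. We show that the gap is in fact bounded in the degree, and exponential in the size of the matrices.
\begin{enumerate}
\item[(1)] \emph{Matrices.} With an absolute constant $C$,
\[
\exp\Big(\frac e2D-O(D^{3/4})\Big)\le\sup_d\kappa_d(M_D)\le 2De^{CD}.
\]
The lower bound comes from an explicit instance of degree $\lfloor eD\rfloor$.
\item[(2)] \emph{Hamilton's quaternions.} We have $\kappa_2(\HH)=\sqrt3$, and for every $d\ge2$,
\[
1<\frac{2}{1+\sqrt{3/(2d)}}\le\kappa_d(\HH)\le2\min\Big\{e^{2C},\binom{d+3}{3}^{1/2}\Big\}.
\]
\end{enumerate}
Both upper bounds follow from a noncommutative version of Banach's theorem (Theorem \ref{thm:main}). Our constant $C$ is large and has not been optimized. The lower bounds concern the relaxation $(F)$; they are not computational hardness results.

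The closest earlier result known to us is that of Hartz, Richter and Shalit \cite{HRS}. They bound any polynomial in a \emph{commuting} row contraction of $D\times D$ matrices by a constant times its supremum on the ball. Their dimension-free estimate of that constant is at least $D^{D-1}$. Theorem \ref{thm:main} covers only homogeneous polynomials, but it needs no commutativity, allows a different tuple in each slot, and has the constant $e^{O(D)}$, which is optimal in this generality. McCarthy and Timoney \cite{MT} treat symmetrized polynomials in noncommuting operators on the polydisc, with constants depending on the number of variables. Florido-Llin\`as et al.\ \cite{MPS} show, under hypotheses such as translation invariance or injectivity, that a tensor with small tensor-train rank in every ordering is close to a short sum of products. Our Corollary \ref{cor:TT} points in the same direction and applies to every complex symmetric tensor. We know of no earlier degree-independent bound on $\kappa_d(\HH)$ or on $\kappa_d(M_D)$ for $D\ge2$.

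Section \ref{sec:prelim} fixes notation and relates the gap to low-rank approximation. Section \ref{sec:ineq} proves the inequalities that Section \ref{sec:multi} combines into the bound for multilinear forms. Section \ref{sec:poly} applies this bound to $(P)$. Section \ref{sec:lower} constructs the lower-bound instances and can be read directly after Section \ref{sec:prelim}.

\section{Preliminaries and the Motivating Example}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix, and $\|\cdot\|_\Fr$ for the Frobenius norm of a matrix. The complex imaginary unit is $\iota$, and $\Re$ is the real part of a complex number. The matrix units are $E_{ab}$, and $[n]=\{1,\dots,n\}$.

\subsection{Quaternion and Matrix Operations}

We identify $\HH$ with the matrices $\left(\begin{smallmatrix}a&b\\-\bar b&\bar a\end{smallmatrix}\right)\in M_2$, which preserves the modulus and the real part. The imaginary units $\mathbf e_1,\mathbf e_2,\mathbf e_3$ become anticommuting skew-Hermitian unitary matrices. Their real span consists of all traceless skew-Hermitian matrices.

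\begin{definition}
A \emph{train} of length $k$ is a list $X=(X^1,\dots,X^k)$ of tuples $X^s\in M_D^{\,n}$. For $\alpha\in[n]^k$ put $X_\alpha=X^1_{\alpha_1}\cdots X^k_{\alpha_k}$. Define $W_X:(\C^n)^{\otimes k}\otimes\C^D\to\C^D$ by $W_X(e_\alpha\otimes u)=X_\alpha u$, and set
\[
\|X\|=\|W_X\|=\Big\|\sum_\alpha X_\alpha X_\alpha^*\Big\|^{1/2}.
\]
The train is \emph{contractive} if $\sum_iX^s_i(X^s_i)^*\preceq I$ for every $s$.
\end{definition}

Points $x^1,\dots,x^d\in\bS^n$ over $\HH$ or $M_D$ form a contractive train. The concatenation $XY$ of two trains satisfies $\|XY\|\le\|X\|\|Y\|$. A Hermitian $n\times n$ matrix $g$ acts on trains by $(gX)^s_j=\sum_ig_{ji}X^s_i$, and then
\begin{equation}\label{eq:gX}
\|gX\|^2=\big\|W_X\big((\bar g^{\,2})^{\otimes k}\otimes I\big)W_X^*\big\|.
\end{equation}
The next lemma is the usual orthogonalization of a tensor train \cite{Ose}.

\begin{lemma}\label{lem:gauge}
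For every train $X$ there are a contractive train $Y$ and a matrix $S$ with $\|S\|=\|X\|$ such that $X_\alpha=SY_\alpha$ for all $\alpha$.
\end{lemma}
\begin{proof}
Put $S_{k+1}=I$ and $S_s=(\sum_iX^s_iS_{s+1}^2(X^s_i)^*)^{1/2}$ for $s=k,\dots,1$. The polar decomposition of the block row $(X^s_iS_{s+1})_i$ gives $X^s_iS_{s+1}=S_sY^s_i$ with $\sum_iY^s_i(Y^s_i)^*\preceq I$. Take $S=S_1$, whose square is $\sum_\alpha X_\alpha X_\alpha^*$.
\end{proof}

\subsection{Homogeneous Polynomials}

We use \emph{Banach's theorem} \cite{Banach,Dineen}: a symmetric multilinear form $T$ on a real or complex Euclidean space satisfies
\[
\max_{\|z^1\|=\dots=\|z^d\|=1}|T(z^1,\dots,z^d)|=\max_{\|z\|=1}|T(z,\dots,z)|.
\]
It extends to vector-valued $T$ by composing with linear functionals.

\begin{proposition}\label{prop:comm}
$\kappa_d(\HH_c)=1$ for all $d$.
\end{proposition}
\begin{proof}
By commutativity, $\re F$ is a symmetric real multilinear form on $\R^{4n}$, so $v^*(F)=\max_{\bS^n}|\re H|$. Multiplication by $\cos(\pi/d)+\mathbf i\sin(\pi/d)$, where $\mathbf i\in\HH_c$ is the first imaginary unit, preserves $\bS^n$ and changes the sign of $H$.
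\end{proof}

Over $\HH$ and $M_D$ the form $\re F$ need not be symmetric, and this argument fails. We will work with the following objects instead.

In Sections \ref{sec:ineq} and \ref{sec:multi}, a \emph{form of degree $m$} is a homogeneous polynomial $f:\C^n\to\C^D$ of degree $m$. Its symmetric $m$-linear map is $\check f$, and $\|f\|_\infty=\max_{\|z\|=1}\|f(z)\|$. Inside $\check f$, the symbol $z^j$ stands for $j$ copies of $z$. For a train $X$ of length $k\le m$, define a form of degree $m-k$ by
\[
(\partial_Xf)(z)=\sum_{\alpha\in[n]^k}X_\alpha\,\check f(e_{\alpha_1},\dots,e_{\alpha_k},z^{m-k}).
\]
When $k=m$, this is a vector in $\C^D$. The definitions give
\begin{equation}\label{eq:rules}
\partial_{XY}f=\partial_X\partial_Yf,\qquad \big(\partial_X(f\circ g)\big)(z)=(\partial_{gX}f)(gz).
\end{equation}

Let $L\subseteq\C^n$ be a subspace. We say that $f$ has \emph{type $j$} with respect to $L$ if $f(v+\zeta w)=\zeta^jf(v+w)$ for all $v\in L$, $w\in L^\perp$ and $\zeta\in\C$. Every form of degree $m$ splits as $f=\sum_{j=0}^mf_j$ with $f_j$ of type $j$. Since $f_j(v+w)$ is a Fourier coefficient of $\theta\mapsto f(v+e^{\iota\theta}w)$,
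\begin{equation}\label{eq:parts}
\|f_j\|_\infty\le\|f\|_\infty.
\end{equation}

\subsection{A Motivating Example: Low-Rank Approximation of Symmetric Tensors}

Banach's theorem says that a real or complex symmetric tensor has a symmetric best rank-one approximation; see also \cite{Fri}. Over $\HH$ the modulus is multiplicative. Hence, for $x^k\in\bS^n$ and $\lambda\ge0$, the entrywise conjugate $\overline\cF$ satisfies
\[
\|\overline{\cF}-\lambda\,x^1\otimes\dots\otimes x^d\|^2=\|\cF\|^2-2\lambda\re F(x^1,\dots,x^d)+\lambda^2,
\]
where the outer product is ordered as in \cite{Miao}. Thus $v^*(F)$ is the norm of a best rank-one approximation of $\overline\cF$. The gap $\kappa_d(\HH)$ is the worst factor by which this norm shrinks when the $d$ factors must be equal.

Matrices lead to a second question. A tensor $\psi\in\C^{n^d}$ has \emph{tensor-train rank} at most $D$ if $\psi_\alpha=(X_\alpha)_{11}$ for some train of $D\times D$ matrices. For $\cT\in\C^{n^d}$, let
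\[
\sigma_D(\cT)=\max\Big\{\Big|\sum_\alpha\cT_\alpha\psi_\alpha\Big|:\ \|\psi\|\le1,\ \psi\text{ has tensor-train rank at most }D\Big\}.
\]
This is the norm of a best approximation of that rank, and $\sigma_1$ is the spectral norm. Without symmetry, $\sigma_D/\sigma_1$ can grow exponentially with the order: it equals $D^{d/4}$ for the outer product of $d/2$ identity matrices of size $D$. We will see that for symmetric tensors it stays bounded.

\section{Inequalities for Matrix Trains}\label{sec:ineq}

We begin with a Cauchy estimate, in which $0^0=1$.

\begin{lemma}\label{lem:cauchy}
Let $f$ be a form of degree $m\ge1$ and let $t\perp w$ be unit vectors. Then $\|\check f(t^{m-j},w^j)\|\le(ej/m)^{j/2}\|f\|_\infty$ for $0\le j\le m$.
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. Otherwise apply \eqref{eq:parts} with $L=\C t$ at the point $\sqrt{1-j/m}\,t+\sqrt{j/m}\,w$:
\[
\binom mj\Big(1-\frac jm\Big)^{(m-j)/2}\Big(\frac jm\Big)^{j/2}\|\check f(t^{m-j},w^j)\|\le\|f\|_\infty.
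\]
Now use $\binom mj\ge(m/j)^j$ and $(1-j/m)^{m-j}\ge e^{-j}$.
\end{proof}

It follows that substituting matrices is cheap as long as many slots remain.

\begin{lemma}\label{lem:step}
For a form $f$ of degree $m$ and a train $X$ of length $k\le m$,
\[
\|\partial_Xf\|_\infty\le\|X\|\,\|f\|_\infty\prod_{l=m-k+1}^m\Big(1+\frac{e(D-1)}l\Big)^{1/2}.
\]
In particular, $\|\partial_Xf\|_\infty\le e^D\|X\|\|f\|_\infty$ if $k\le m/2$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:gauge} and \eqref{eq:rules}, it suffices to treat a contractive train of length one. Fix a unit vector $t$, and let $A:\C^n\to\C^D$ be the map $y\mapsto\check f(y,t^{m-1})$. Then $\|(\partial_Xf)(t)\|=\|\sum_iX_iAe_i\|\le\|A\|_\Fr$.

Banach's theorem gives $\|A\|\le\|f\|_\infty$. By Lemma \ref{lem:cauchy}, the restriction of $A$ to the hyperplane $t^\perp$ has norm at most $\sqrt{e/m}\,\|f\|_\infty$. This bounds every singular value of $A$ except the first. As $A$ has rank at most $D$, we get $\|A\|_\Fr^2\le(1+e(D-1)/m)\|f\|_\infty^2$.

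For $k\le m/2$ the product is at most $\exp(\frac12eD\ln2)\le e^D$.
\end{proof}

For $k=m$ the product grows polynomially in $m$, because of the factors with small $l$. The remaining lemmas serve to remove this growth. For a unit vector $t$, put
\[
g_t=tt^*+\tfrac15(I-tt^*).
\]

\begin{lemma}\label{lem:local}
Let $f$ be a form of degree $m$, $X$ a train of length $k$ with $1\le k\le m$, and $t$ a unit vector.
\begin{enumerate}
\item[(1)] If $f$ has type $j$ with respect to $\C t$, then $\|(\partial_Xf)(t)\|\le e^D(16k/m)^{j/2}\|X\|\|f\|_\infty$.
\item[(2)] If $k\le m/1600$, then $\|(\partial_Xf)(t)\|\le2e^D\|g_tX\|\|f\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The left side vanishes if $j>k$, so let $j\le k$. Define a form $p$ of degree $2k$ by
\[
p(st+w)=\binom{2k}js^{2k-j}\check f(t^{m-j},w^j)\qquad(s\in\C,\ w\perp t).
\]
The symmetric $k$-linear maps $\check p(\cdot,\dots,\cdot,t^k)$ and $\check f(\cdot,\dots,\cdot,t^{m-k})$ coincide, since both take the value $\binom kjs^{k-j}\check f(t^{m-j},w^j)$ when all arguments equal $st+w$. Hence $(\partial_Xf)(t)=(\partial_Xp)(t)$.

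On the unit sphere we have $\binom{2k}j|s|^{2(2k-j)}\|w\|^{2j}\le1$. Lemma \ref{lem:cauchy} and $\binom{2k}j\le(2ek/j)^j$ therefore give
\[
\|p\|_\infty\le\binom{2k}j^{1/2}\Big(\frac{ej}m\Big)^{j/2}\|f\|_\infty\le\Big(\frac{2e^2k}m\Big)^{j/2}\|f\|_\infty.
\]
Apply Lemma \ref{lem:step} to $p$ and note that $2e^2<16$.

(2) Split $f=\sum_jf_j$ with respect to $\C t$. Since $f_j\circ g_t=5^{-j}f_j$ and $g_tt=t$, equation \eqref{eq:rules} gives $(\partial_Xf_j)(t)=5^j(\partial_{g_tX}f_j)(t)$. By (1) and \eqref{eq:parts}, this has norm at most $2^{-j}e^D\|g_tX\|\|f\|_\infty$. Sum over $j$.
\end{proof}

Next we fill all the slots of a form that has low type with respect to a small subspace.

\begin{lemma}\label{lem:low}
Let $1\le\dim L\le R$, and let $f$ be a form of degree $m\ge2$ and type $j$ with respect to $L$. Every contractive train $X$ of length $m$ satisfies
\[
\|\partial_Xf\|\le De^D\,6^{R+j}\|f\|_\infty.
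\]
\end{lemma}
\begin{proof}
Let $N_l=\binom{l+\dim L-1}{l}$ be the number of monomials of degree $l$ on $L$. Then $N_l$ is nondecreasing, $N_l\le2^{l+R}$, and $N_k\le N_lN_{k-l}$ for $l\le k$. Also $N_m\le(m/k)^RN_k$ for $1\le k\le m$. All integrals below use the uniform probability measure on the unit sphere of $L$. We need the standard identity (see \cite{Har})
\begin{equation}\label{eq:schur}
\int(tt^*)^{\otimes l}\,dt=\Pi_l/N_l,
\end{equation}
where $\Pi_l$ is the orthogonal projection onto the symmetric tensors in $L^{\otimes l}$.

Let $Q$ be the orthogonal projection onto $L^\perp$. Put $\hat g_t=tt^*+Q/\sqrt2$ and $f^t=f\circ(tt^*+Q)$. The form $f^t$ has type $j$ with respect to $\C t$, and it satisfies $\|f^t\|_\infty\le\|f\|_\infty$ and $f^t\circ\hat g_t=f\circ\hat g_t$. For fixed $w\in L^\perp$, the map $v\mapsto f(v+w)$ is homogeneous of degree $m-j$ on $L$. So \eqref{eq:schur} gives
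\[
f=2^{j/2}N_{m-j}\int f^t\circ\hat g_t\,dt.
\]
By \eqref{eq:rules} and Lemma \ref{lem:local}(1) with $k=m$,
\begin{equation}\label{eq:low}
\|\partial_Xf\|\le e^D(4\sqrt2)^j\|f\|_\infty\;N_m\int\|\hat g_tX\|\,dt.
\end{equation}

Let $Y$ be a contractive train of length $k$. The matrix $\int(\hat g_t^{\,2})^{\otimes k}dt$ is block diagonal with respect to the expansion of $(L\oplus L^\perp)^{\otimes k}$. By \eqref{eq:schur}, a block with $l$ factors $L^\perp$ has norm at most $2^{-l}/N_{k-l}\le2^{-l}N_l/N_k\le2^R/N_k$. Bounding the operator norm in \eqref{eq:gX} by the trace, we obtain
\[
\int\|\hat g_tY\|^2dt\le D\,2^R/N_k.
\]
Write $X=YY'$, where both parts have length at least $m/3$. Since $\|\hat g_tX\|\le\|\hat g_tY\|\|\hat g_tY'\|$, the Cauchy--Schwarz inequality gives $N_m\int\|\hat g_tX\|dt\le D\,2^R3^R$. Insert this into \eqref{eq:low} and use $4\sqrt2<6$.
\end{proof}

The last lemma supplies the small subspace. It shows that $\|g_tY\|$ can be large in only $O(D)$ separated directions. The idea of rescaling before comparing the diagonal and off-diagonal parts of a Gram matrix comes from the rank bounds of \cite{BDWY}.

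\begin{lemma}\label{lem:pack}
Let $R=10^4D$, let $r,b$ be positive integers, and let $Y$ be a contractive train of length $rb$. If unit vectors $t_1,\dots,t_R$ satisfy $|t_a^*t_{a'}|^b\le1/100$ for all $a\ne a'$, then
\[
\min_a\|g_{t_a}Y\|^2\le Re^{-r}.
\]
\end{lemma}
\begin{proof}
Cut $Y$ into $r$ trains of length $b$, numbered from the right, with associated contractions $W_1,\dots,W_r$. Put $\tau_a=\bar t_a^{\,\otimes b}$ and $B_a=(\bar g_{t_a}^{\,2})^{\otimes b}$, so that $B_a\preceq\tau_a\tau_a^*+I/25$. Define
\[
T_a^{0}=I_D,\qquad T_a^{s}=W_s(B_a\otimes T_a^{s-1})W_s^*.
\]
By \eqref{eq:gX}, $\|g_{t_a}Y\|^2=\|T_a^r\|$.

Call a map $\Phi:M_N\to M_D$ \emph{admissible} if $\Phi(G)=\sum_iK_iGK_i^*$ with $\sum_iK_iK_i^*\preceq I$. Here $N$ is arbitrary. Such a map preserves $\preceq$ and does not increase the operator norm. We claim that for each $s=0,\dots,r$ there are weights $w_a>0$, matrices $G_a\succeq0$ of a common size, and an admissible $\Phi$ such that
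\begin{equation}\label{eq:inv}
w_aT_a^s\preceq\Phi(G_a)\ \text{ for all }a,\qquad\prod_aw_a\ge2^{-sR/2},\qquad\Big\|\sum_aG_a\Big\|_\Fr\le\zeta:=R\,4^{-s}.
\end{equation}
The claim proves the lemma: for $s=r$, some $w_a$ is at least $2^{-r/2}$, and then $\|T_a^r\|\le2^{r/2}R\,4^{-r}\le Re^{-r}$.

For $s=0$ take $w_a=1$, the $1\times1$ matrices $G_a=1$, and $\Phi(1)=I_D$. We pass from $s$ to $s+1$ in three steps.

(1) \emph{Rescaling.} All the numbers $\tr(G_aG_{a'})$ are nonnegative and their sum is at most $\zeta^2$. In particular $\sum_a\|G_a\|^2\le\zeta^2$. Multiply $w_a$ and $G_a$ by
\[
c_a=\big(1+R\|G_a\|^2/\zeta^2\big)^{-1/2}\le1.
\]
The arithmetic--geometric mean inequality gives $\prod_ac_a\ge2^{-R/2}$, so the new weights meet the requirement for $s+1$. The first and third conditions in \eqref{eq:inv} still hold, and now also $\|G_a\|\le\zeta/\sqrt R$ for all $a$.

(2) \emph{Splitting the spectrum.} Put $Z_a=\tau_a\tau_a^*\otimes G_a$ and $Z=\sum_aZ_a$. The nonzero eigenvalues of $Z$ are those of the block Gram matrix
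\[
\Gamma=\big((\tau_a^*\tau_{a'})\,G_a^{1/2}G_{a'}^{1/2}\big)_{a,a'}.
\]
Its block diagonal part has operator norm at most $\zeta/\sqrt R$. Its remaining part $\Gamma'$ satisfies $\|\Gamma'\|_\Fr\le\zeta/100$, because $\|G_a^{1/2}G_{a'}^{1/2}\|_\Fr^2=\tr(G_aG_{a'})$. A unit eigenvector $v$ of $\Gamma$ with eigenvalue $\mu>2\zeta/\sqrt R$ has $v^*\Gamma'v\ge\mu/2$. Hence the squares of these eigenvalues sum to at most $4\|\Gamma'\|_\Fr^2$.

Let $\Pi$ be the spectral projection of $Z$ for the eigenvalues above $2\zeta/\sqrt R$, and let $\Pi'=I-\Pi$. We have shown that
\begin{equation}\label{eq:split}
\|\Pi Z\Pi\|_\Fr\le\frac{\zeta}{50},\qquad\|\Pi'Z\Pi'\|\le\frac{2\zeta}{\sqrt R}=\frac{\zeta}{50\sqrt D}.
\end{equation}

(3) \emph{The new matrices.} The map $\Psi(M)=W_{s+1}(\mathrm{id}\otimes\Phi)(M)W_{s+1}^*$ is admissible. Since $Z_a\preceq2\Pi Z_a\Pi+2\Pi'Z_a\Pi'$,
\[
w_aT_a^{s+1}\preceq\Psi(B_a\otimes G_a)\preceq2\Psi(\Pi Z_a\Pi)+2\Psi(\Pi'Z_a\Pi')+\tfrac1{25}\Psi(I\otimes G_a).
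\]
The right side equals $\Phi'(G_a')$, where
\[
G_a'=6\,\Pi Z_a\Pi\ \oplus\ 6\,\Psi(\Pi'Z_a\Pi')\ \oplus\ \tfrac3{25}G_a,
\]
and $\Phi'$ sends a matrix with diagonal blocks $A_1,A_2,A_3$ to $\frac13(\Psi(A_1)+A_2+\Psi(I\otimes A_3))$. This map is an average of admissible maps, so it is admissible.

The middle block has size $D$, so its Frobenius norm is at most $\sqrt D$ times its operator norm. By \eqref{eq:split} and \eqref{eq:inv}, each of the three blocks of $\sum_aG_a'$ has Frobenius norm at most $\frac3{25}\zeta$. Thus $\|\sum_aG_a'\|_\Fr\le\frac{3\sqrt3}{25}\zeta\le\zeta/4$, which completes the induction.
\end{proof}

\section{A Degree-Independent Bound for Multilinear Forms}\label{sec:multi}

We can now extend Banach's theorem to matrix arguments.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n,d,D\ge1$, every form $f:\C^n\to\C^D$ of degree $d$ and every train $X$ of $D\times D$ matrices of length $d$ satisfy
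\[
\Big\|\sum_{i_1,\dots,i_d}X^1_{i_1}\cdots X^d_{i_d}\,\check f(e_{i_1},\dots,e_{i_d})\Big\|\le e^{CD}\|X\|\,\|f\|_\infty.
\]
One may take $C=3\cdot10^6$.
\end{theorem}

The proof substitutes a small fraction of the train first. The resulting form is small away from a subspace of dimension $O(D)$. It therefore splits into a part of low type, to which Lemma \ref{lem:low} applies, and a part of half the original norm, which we treat by induction.

\begin{proof}
Fix $n$ and $D$. Let $K_d$ be the supremum of $\|\partial_Xf\|$ over contractive trains of length $d$ and forms of degree $d$ with $\|f\|_\infty\le1$. Set
\[
R=10^4D,\qquad r=20D,\qquad J=32000\,r,\qquad A=De^{2D}6^{R+2J}.
\]
We have $2A\le e^{CD}$ for the stated $C$. By Lemma \ref{lem:gauge}, it suffices to prove $K_d\le2A$, and we do so by induction on $d$. For $d<2J$, Lemma \ref{lem:step} gives
\[
K_d\le\binom{d+3D}{d}^{1/2}\le2^{J+2D}\le A.
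\]

Let $d\ge2J$. Put $b=\lfloor d/(1600r)\rfloor$, $k=rb$ and $m=d-k$. Then $1\le k\le d/1600$ and $m>J$. Moreover $b\ge d/(3200r)$, so $Jb\ge10m$. Let $X$ be contractive and $\|f\|_\infty\le1$. Write $X=X'Y$ with $Y$ of length $k$, and put $h=\partial_Yf$. This form has degree $m$, we have $\partial_Xf=\partial_{X'}h$, and Lemma \ref{lem:step} gives $\|h\|_\infty\le e^D$.

(1) \emph{The form $h$ is small away from a subspace.} Call a unit vector $t$ a \emph{peak} if $\|h(t)\|>1/8$. By Lemma \ref{lem:local}(2), every peak satisfies
\[
\|g_tY\|^2>e^{-2D}/256\ge Re^{-r}.
\]
Call two unit vectors $t,t'$ \emph{separated} if $|t^*t'|^2\le1-J/m$. In that case $|t^*t'|^b\le e^{-5}<1/100$. By Lemma \ref{lem:pack}, a family of pairwise separated peaks has fewer than $R$ members.

Let $L$ be the span of a maximal such family, or any line if there are no peaks. Let $Q$ be the orthogonal projection onto $L^\perp$. A unit vector with $\|Qt\|^2\ge J/m$ is separated from every member of the family. By maximality,
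\begin{equation}\label{eq:far}
\|h(t)\|\le1/8\qquad\text{whenever }\|t\|=1\text{ and }\|Qt\|^2\ge J/m.
\end{equation}

(2) \emph{The part of high type is small everywhere.} Split $h=\sum_jh_j$ with respect to $L$, and put
\[
\omega_j=2\Big(1-\frac{|j|}{2J}\Big)_+-\Big(1-\frac{|j|}J\Big)_+,\qquad h^{\rm lo}=\sum_j\omega_jh_j,\qquad h^{\rm hi}=h-h^{\rm lo}.
\]
Here $0\le\omega_j\le1$, with $\omega_j=1$ for $|j|\le J$ and $\omega_j=0$ for $|j|\ge2J$. These are the Fourier coefficients of the de la Vall\'ee Poussin kernel $V$. It is twice one Fej\'er kernel minus another, so $\frac1{2\pi}\int_0^{2\pi}|V|\le3$. For $v\in L$ and $w\in L^\perp$,
\[
h^{\rm lo}(v+w)=\frac1{2\pi}\int_0^{2\pi}V(\theta)\,h(v+e^{\iota\theta}w)\,d\theta.
\]
By \eqref{eq:far}, $\|h^{\rm hi}(t)\|\le1/2$ for all unit $t$ with $\|Qt\|^2\ge J/m$.

We extend this bound to the rest of the sphere. If $L^\perp=0$, then $h^{\rm hi}=0$. Otherwise, every remaining unit vector has the form $t=(v+\rho w)/\sqrt{1+\rho^2}$, with unit vectors $v\in L$, $w\in L^\perp$ and $0\le\rho<\rho_0:=\sqrt{J/(m-J)}$. Since $h^{\rm hi}$ contains only types above $J$, the function $\phi(\zeta)=\zeta^{-J}h^{\rm hi}(v+\zeta w)$ is a polynomial. The function $u(\rho)=\rho^J(1+\rho^2)^{-m/2}$ increases on $[0,\rho_0]$. The maximum principle gives
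\[
\|h^{\rm hi}(t)\|=u(\rho)\|\phi(\rho)\|\le u(\rho_0)\max_{|\zeta|=\rho_0}\|\phi(\zeta)\|
=\max_{|\zeta|=\rho_0}\Big\|h^{\rm hi}\Big(\frac{v+\zeta w}{\sqrt{1+\rho_0^2}}\Big)\Big\|\le\frac12,
\]
because $\rho_0^2/(1+\rho_0^2)=J/m$. Hence $\|h^{\rm hi}\|_\infty\le1/2$.

(3) \emph{Conclusion.} Lemma \ref{lem:low} and \eqref{eq:parts} give
\[
\|\partial_{X'}h^{\rm lo}\|\le\sum_{0\le j<2J}De^D6^{R+j}\|h\|_\infty\le A,
\]
while $\|\partial_{X'}h^{\rm hi}\|\le K_m/2$. As $m<d$, we obtain $K_d\le A+K_m/2\le2A$.
\end{proof}

\begin{corollary}\label{cor:TT}
Every complex symmetric tensor $\cT$, of any order and dimension, satisfies $\sigma_D(\cT)\le e^{CD}\sigma_1(\cT)$.
\end{corollary}
\begin{proof}
Let $\psi_\alpha=(X_\alpha)_{11}$. Multiply the first tuple of $X$ on the left, and the last on the right, by $E_{11}$. Then $X_\alpha=\psi_\alpha E_{11}$ and $\|X\|=\|\psi\|$. Apply Theorem \ref{thm:main} to $f(z)=\big(\sum_\alpha\cT_\alpha z_{\alpha_1}\cdots z_{\alpha_d}\big)e_1$.
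\end{proof}

\section{Upper Bounds for Homogeneous Polynomial Optimization}\label{sec:poly}

To pass from $(F)$ to $(P)$, we turn a complex vector into a feasible point with commuting entries.

\begin{theorem}\label{thm:gap}
For all $d$ and $D$,
\[
\kappa_d(M_D)\le2De^{CD},\qquad\kappa_d(\HH)\le2\min\Big\{e^{2C},\binom{d+3}3^{1/2}\Big\}.
\]
\end{theorem}
\begin{proof}
For $z\in\C^n$ let $p(z)=\sum_\alpha z_{\alpha_1}\cdots z_{\alpha_d}\cF_\alpha\in M_D$, with $D=2$ in the case of $\HH$. Let $\omega$ be the maximum of $|u^*p(z)u|$ over unit vectors $u$ and $z$. The norm of a matrix is at most twice its numerical radius, so $\|p(z)\|\le2\omega$ on the unit sphere.

A feasible point of $(F)$ is a contractive train $X$, and its value is $\re\sum_\alpha X_\alpha\cF_\alpha$ by cyclicity of the trace. Applying Theorem \ref{thm:main} to the forms $z\mapsto p(z)u$ gives
\[
v^*(F)\le2e^{CD}\omega.
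\]
For $D=2$, Lemma \ref{lem:step} allows us to replace $e^{CD}$ by $\prod_{l=1}^d(1+3/l)^{1/2}=\binom{d+3}3^{1/2}$.

Now choose unit $u,z$ with $u^*p(z)u=\omega$, adjusting the phase of $z$ if necessary. Over $M_D$, the point $x_i=z_iuu^*$ shows that $v^*(P)\ge\omega/D$. Over $\HH$, take
\[
x_i=z_iuu^*+\bar z_i(I-uu^*).
\]
This is a quaternion of modulus $|z_i|$, since $\iota(2uu^*-I)$ is traceless and skew-Hermitian. Every quaternion $q$ satisfies $q+q^*=(\tr q)I$, and hence $\tr(q(I-uu^*))=\overline{u^*qu}$. It follows that $\re H(x)=\Re(u^*p(z)u)=\omega$, so $v^*(P)\ge\omega$.
\end{proof}

For fixed degree, the quaternion bound can be attained algorithmically up to a factor of two. Let $\bar\kappa\le2e^{2C}$ be the bound on $\kappa_d(\HH)$ in Theorem \ref{thm:gap}.

\begin{corollary}\label{cor:alg}
Fix $d\ge2$, $\gamma>0$ and $\epsilon\in(0,1)$, and let $\gamma\ln(4n)<n$. Given a super-symmetric $\cF\in\HH^{n^d}$, a randomized polynomial-time algorithm finds, with probability at least $1-\epsilon$, a point $x\in\bS^n$ such that
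\[
\re H(x)\ge\frac1{2\bar\kappa}\Big(\frac{\gamma\ln n}n\Big)^{(d-2)/2}v^*(P).
\]
\end{corollary}
\begin{proof}
By \cite[Theorem 4.3]{HJLZ}, for fixed $d,\gamma'$ with $\gamma'\ln N<N$, a real $d$-linear form on unit spheres of $\R^N$ can be maximized within the ratio $(\gamma'\ln N/N)^{(d-2)/2}$, in polynomial time and with probability at least $1-\epsilon$. Apply this to $\re F$ with $N=4n$ and $\gamma'=4\gamma$. We obtain $\hat x^1,\dots,\hat x^d$ of value at least $(\gamma\ln n/n)^{(d-2)/2}v^*(P)$.

Let the columns of $B\in\R^{n\times l}$, $l\le4d$, be an orthonormal basis for the span of the $4d$ real component vectors of these points. The substitution $x=By$ preserves norms and super-symmetry. The relaxed optimum $v'$ of the restricted problem is at least $\re F(\hat x^1,\dots,\hat x^d)$, and its polynomial optimum is at least $v'/\bar\kappa$.

Changing one argument at a time shows that $y\mapsto\re H(By)$ is $dv'$-Lipschitz on $\bS^l$. So the best point of a $1/(2d\bar\kappa)$-net of $\bS^l$ has value at least $v'/(2\bar\kappa)$. The size of the net is bounded in terms of $d$ alone.
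\end{proof}

\begin{remark}
This is the guarantee of \cite[Theorem 5.1]{HJWZ}, now over Hamilton's quaternions, for both parities of $d$, and with an absolute constant in place of $d^{-d}d!$. The net search is not meant to be practical.
\end{remark}

\section{Lower-Bound Instances}\label{sec:lower}

\subsection{An Exponential Gap over Matrices}

Our instance is the iterated matrix multiplication polynomial $\tr(Z_1\cdots Z_d)$. The relaxation can present the blocks $Z_1,\dots,Z_d$ in their cyclic order. The polynomial averages over all orders, and in a random order few neighboring blocks are close together.

\begin{theorem}\label{thm:lower}
Let $d\ge\max\{3,\sqrt D\}$. There is a complex symmetric tensor $\cT$ of order $d$ and dimension $dD^2$ such that the instance $\cF_\alpha=\cT_\alpha I_D$ over $M_D$ satisfies
\[
\frac{v^*(F)}{v^*(P)}\ge\frac{(dD)^{d/2}}{d!}\cdot\frac{\exp(-2d^{1/2}D^{1/4})}{d\sqrt D},
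\qquad\text{and moreover}\qquad
\frac{\sigma_D(\cT)}{\sigma_1(\cT)}\ge\frac{(dD)^{d/2}}{D\,d!}.
\]
For $D\ge2$ and $d=\lfloor eD\rfloor$, both ratios are at least $\exp\big(\frac e2D-O(D^{3/4})\big)$.
\end{theorem}
\begin{proof}
Let $U_1,\dots,U_{D^2}$ be unitary matrices with $\tr(U_u^*U_{u'})=D\delta_{uu'}$, such as the products of powers of the clock and shift matrices. Expanding $E_{ab}$ in this basis gives $\sum_u\overline{(U_u)_{ab}}\,U_u=DE_{ab}$. Index the variables by $(k,u)\in[d]\times[D^2]$. For a vector $z$ with entries in $\C$ or in $M_D$, make the unitary change of coordinates
\[
z[k]_{ab}=D^{-1/2}\sum_u\overline{(U_u)_{ab}}\;z_{k,u}.
\]
Let $\cT$ be the symmetric tensor of the scalar polynomial $\tr(z[1]\cdots z[d])$. With the convention $a_{d+1}=a_1$,
\begin{equation}\label{eq:chain}
F(x^1,\dots,x^d)=\frac1{d!}\sum_{\pi}\ \sum_{a\in[D]^d}\ \prod_{s=1}^dx^s[\pi(s)]_{a_{\pi(s)}a_{\pi(s)+1}},
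\end{equation}
where $\pi$ runs over the permutations of $[d]$ and the product is taken in increasing order of $s$.

(1) \emph{The relaxation.} Let $x^k_{k,u}=U_u/D$, and let all other entries of $x^k$ vanish. Then $x^k\in\bS^n$ and $x^k[k]_{ab}=D^{-1/2}E_{ab}$. Only the identity permutation contributes to \eqref{eq:chain}, so
\[
F(x^1,\dots,x^d)=\frac{D^{d/2-1}}{d!}\,I.
\]
Hence $v^*(F)\ge D^{d/2-1}/d!$. The tensor $\psi_\alpha=(x^1_{\alpha_1}\cdots x^d_{\alpha_d})_{11}$ has norm at most one, so also $\sigma_D(\cT)\ge D^{d/2-1}/d!$. For scalar unit $z$ we have $|\tr(z[1]\cdots z[d])|\le\prod_k\|z[k]\|_\Fr\le d^{-d/2}$. Banach's theorem gives $\sigma_1(\cT)\le d^{-d/2}$, which proves the second inequality.

(2) \emph{One order.} Let $x\in\bS^n$ and $\rho_k^2=\sum_u|x_{k,u}|^2$. Then $\prod_k\rho_k\le d^{-d/2}$ and
\begin{equation}\label{eq:rho}
\sum_{a,b}x[k]_{ab}\,x[k]_{ab}^*=\sum_ux_{k,u}x_{k,u}^*\preceq\rho_k^2I.
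\end{equation}
Fix $\pi$, and let $S_\pi$ be the inner sum in \eqref{eq:chain} when all $x^s$ equal $x$. Regard $[d]$ as the vertex set of a cycle. Read the word $\pi(1)\cdots\pi(d)$ from left to right, and start a new segment whenever the next letter is adjacent in the cycle to a letter of the current segment. Let $q=q(\pi)\ge1$ be the number of cuts, and let $\Lambda_0,\dots,\Lambda_q$ be the segments.

The ordered product of the factors in $\Lambda_i$ is a $D\times D$ matrix that depends on $2|\Lambda_i|$ distinct indices among $a_1,\dots,a_d$. Let $N_i$ be the matrix obtained by taking, in each entry, the $\ell_2$ norm over these indices. By \eqref{eq:rho},
\[
\|N_i\|_\Fr^2\le D\prod_{k\in\Lambda_i}\rho_k^2.
\]
Each index $a_k$ occurs in exactly two different segments. Expand $\tr S_\pi$ in the entries of the $q+1$ segment products, and apply the Cauchy--Schwarz inequality to $a_1,\dots,a_d$ in turn. This gives
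\[
|\tr S_\pi|\le\tr(N_0\cdots N_q)\le\prod_{i=0}^q\|N_i\|_\Fr\le D^{(q+1)/2}d^{-d/2}.
\]
Consequently, with $\pi$ uniformly random,
\begin{equation}\label{eq:vP}
v^*(P)\le D^{-1/2}d^{-d/2}\;\mathbb E\,D^{q(\pi)/2}.
\end{equation}

(3) \emph{The average over orders.} Let $r_i$ be the first position after the $i$th cut. Choose a position $l_i$ in the preceding segment such that $\pi(l_i)$ and $\pi(r_i)$ are adjacent. Then $l_i<r_i\le l_{i+1}$. Join the $i$th and $(i+1)$st of these edges whenever $r_i=l_{i+1}$. We obtain a list of $s\le q$ vertex-disjoint directed paths in the cycle, with $q$ edges in total, whose $q+s$ vertices appear in the word in the listed order.

A path is determined by its start, direction and length, so there are at most $(2d)^s2^q$ such lists. Each appears in order with probability $1/(q+s)!$. Put $y=2d^{1/2}D^{1/4}$. Then $y^2=2d\cdot2\sqrt D$ and $y\ge2\sqrt D$, so
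\[
\mathbb E\,D^{q(\pi)/2}\le\sum_{1\le s\le q\le d}\frac{(2\sqrt D)^q(2d)^s}{(q+s)!}\le\sum_{1\le s\le q\le d}\frac{y^{q+s}}{(q+s)!}\le d\,e^y.
\]
Together with \eqref{eq:vP} and step (1), this proves the first inequality.

Finally, $d!\le e\sqrt d\,(d/e)^d$ gives $(dD)^{d/2}/d!\ge(e^2D/d)^{d/2}/(e\sqrt d)$. For $d=\lfloor eD\rfloor$ this is at least $e^{d/2}/(e\sqrt d)$, and $y=O(D^{3/4})$.
\end{proof}

Thus Theorem \ref{thm:main}, Corollary \ref{cor:TT} and the matrix bound in Theorem \ref{thm:gap} all fail if $C$ is replaced by a number below $e/2$.

\subsection{Gaps over Hamilton's Quaternions}

Over $\HH$, two variables suffice to make the relaxation inexact in every degree $d\ge2$.

\begin{theorem}\label{thm:quat}
For every $d\ge2$ there is a super-symmetric $\cF\in\HH^{2^d}$ with
\[
v^*(F)=1\qquad\text{and}\qquad v^*(P)\le\frac12\Big(1+\sqrt{\frac3{2d}}\Big).
\]
\end{theorem}
\begin{proof}
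For $x\in\HH^2$ put $M(x)=(x_1+\iota x_2)/\sqrt2\in M_2$. Since $\tr(x_1^*x_2)$ is real, $\|M(x)\|_\Fr^2=|x_1|^2+|x_2|^2$. Both spaces have real dimension eight, so $M$ maps $\bS^2$ onto the Frobenius unit sphere of $M_2$.

For $\alpha\in\{1,2\}^d$ with exactly $l$ entries equal to $2$, let $\cF_\alpha$ be the unique quaternion such that
\[
\re(\cF_\alpha q)=\Re\big(2^{-d/2}\iota^{\,l}q_{12}\big)\qquad\text{for all }q\in\HH\subset M_2.
\]
This tensor is super-symmetric, and
\[
\re F(x^1,\dots,x^d)=\Re\big(M(x^1)\cdots M(x^d)\big)_{12}.
\]
The right side is at most one, with equality for the matrices $E_{11},\dots,E_{11},E_{12}$. So $v^*(F)=1$.

It remains to bound $|(M^d)_{12}|$ when $\|M\|_\Fr=1$. Let $\left(\begin{smallmatrix}\lambda&\beta\\0&\mu\end{smallmatrix}\right)$ be a Schur form of $M$. Its $d$th power has corner entry $\eta=\beta\sum_{i=0}^{d-1}\lambda^i\mu^{d-1-i}$. An off-diagonal entry of $M^d$ is at most the operator norm of the traceless part of $M^d$. Computing that norm in the Schur basis gives
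\[
|(M^d)_{12}|\le\tfrac12\Big(|\eta|+\sqrt{|\eta|^2+|\lambda^d-\mu^d|^2}\Big).
\]
The square root is at most $\sqrt{|\eta|^2+(|\lambda|^d+|\mu|^d)^2}$. This is the trace norm of $M^d$, which is at most $\|M\|_\Fr\|M^{d-1}\|_\Fr\le1$. Finally, by the Cauchy--Schwarz inequality and $|\lambda|^2+|\mu|^2=1-|\beta|^2$,
\[
|\eta|^2\le|\beta|^2(1-|\beta|^2)^{d-1}\sum_{i=0}^{d-1}\binom{d-1}i^{-1}\le\frac1d\Big(1-\frac1d\Big)^{d-1}\cdot3\le\frac3{2d}.\qedhere
\]
\end{proof}

In degree two the gap can be found exactly. The proof is in Appendix A.

\begin{proposition}\label{prop:two}
$\kappa_2(\HH)=\sqrt3$, and this value is attained with $n=4$.
\end{proposition}

\section{Conclusions}

For super-symmetric coefficient tensors, the gap of the tensor relaxation on the sphere is bounded independently of the degree and the dimension over each algebra considered here. It is $1$ over the commutative quaternions. Over Hamilton's quaternions its supremum is finite and at least $2$. Over $D\times D$ matrices its supremum is $e^{\Theta(D)}$. We have not determined the value of $\sup_d\kappa_d(\HH)$, nor whether $e/2$ is the exact exponential rate for matrices.

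\appendix
\section*{Appendix A: Proof of Proposition \ref{prop:two}}

Write $\cF=A_0+\sum_{c=1}^3A_c\mathbf e_c$ with real symmetric matrices $A_c$. By symmetry and cyclicity of $\re$, we have $\re F(x,y)=\re(y^\top\cF x)$. Hence $v^*(F)$ is the operator norm of the quaternion matrix $\cF$, which equals that of the complex matrix $B+K$, where
\[
B=A_0\otimes I_2=B^*,\qquad K=\sum_{c=1}^3A_c\otimes\mathbf e_c=-K^*.
\]
For $x=x_0+\sum_cx_c\mathbf e_c$ with $x_0,\dots,x_3\in\R^n$, direct multiplication gives
\begin{equation}\label{eq:quad}
\re H(x)=x_0^\top A_0x_0-\sum_{c=1}^3x_c^\top A_0x_c-2\sum_{c=1}^3x_0^\top A_cx_c.
\end{equation}

\emph{Upper bound.} The value $v^*(P)$ is the largest eigenvalue of the real symmetric matrix of \eqref{eq:quad}. It does not change when we tensor this matrix with $I_2$ and allow complex vectors. Given $\xi,\eta\in\C^n\otimes\C^2$, substitute $x_0=\xi$ and $x_c=\iota(I\otimes\mathbf e_c)\eta/\sqrt3$ in the resulting Hermitian form. With $Y=\iota K/\sqrt3=Y^*$, we obtain
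\[
\xi^*B\xi-\eta^*B\eta-2\Re(\xi^*Y\eta)\le v^*(P)\big(\|\xi\|^2+\|\eta\|^2\big).
\]
Put $N=B-\iota Y=B+K/\sqrt3$, $u=\xi+\iota\eta$ and $w=\xi-\iota\eta$. The inequality reads
\[
\Re(u^*Nw)\le v^*(P)\,\frac{\|u\|^2+\|w\|^2}2.
\]
As $u$ and $w$ are arbitrary, $\|N\|\le v^*(P)$. Since $B+K=\frac{1+\sqrt3}2N+\frac{1-\sqrt3}2N^*$, it follows that $v^*(F)\le\sqrt3\,v^*(P)$.

\emph{Lower bound.} In terms of the Pauli matrices, take $A_0=0$ and
\[
A_1=\sigma_x\otimes I_2,\qquad A_2=\sigma_z\otimes I_2,\qquad A_3=\sigma_y\otimes\sigma_y.
\]
These are anticommuting real symmetric involutions of size four. By \eqref{eq:quad}, $\re H(x)\le2\|x_0\|\sum_{c=1}^3\|x_c\|\le\sqrt3$ on $\bS^4$.

The matrices $\Gamma_c=\iota A_c\otimes\mathbf e_c$ are commuting Hermitian involutions, so they have a joint eigenvector with eigenvalues $\pm1$. Applying $I\otimes\mathbf e_c$ to it keeps the $c$th eigenvalue and reverses the other two. We can therefore make all three eigenvalues equal. Hence $v^*(F)=\|\Gamma_1+\Gamma_2+\Gamma_3\|=3$, and the ratio is at least $\sqrt3$. \qed

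\end{document}
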